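\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\sign}{\operatorname{Sign}}
\newcommand{\topk}{\operatorname{TopKInd}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Bin}{\operatorname{Bin}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{\textbf{Bias Drift and Overload Frequency in Auxiliary-Loss-Free Load Balancing of Sparse Mixture-of-Experts}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent DeepSeek's Auxiliary-Loss-Free Load Balancing (ALF-LB) lowers the routing bias of each overloaded expert by a constant and raises that of each underloaded expert. \citet{han} observed that the biases migrate upward together during training. We ask in which direction and at what speed they drift, or equivalently, how much more often an expert is underloaded than overloaded. First, we consider deterministic Top-$K$ routing over $E$ experts, with arbitrary scores and step-size. Unless some load keeps landing exactly on its target, all experts are overloaded with one common frequency, and the frequencies that occur are \emph{exactly} the fractions with denominator at most $E$ in $[\frac1{E-K+1},\frac K{K+1}]$. In particular, Top-1 biases cannot drift downward. A five-expert example shows that the exception is necessary. Then, we turn to random batches. As the step-size vanishes, the normalized drift tends to an explicit constant that does not depend on the score distribution and is positive precisely when $K<E/2$. For a fixed step-size $u$, large batches, many active experts, independent scores and a random start, the drift per iteration is instead the amount by which uniform noise of amplitude $u$ moves the routing threshold.
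\end{abstract}

\section{Introduction: The Long-Run Behavior of ALF-LB}

A sparse Mixture-of-Experts (s-MoE) layer sends each token to $K$ of its $E$ experts \citep{shazeer}. An expert that receives too many tokens delays the layer, and one that receives too few wastes hardware. The ALF-LB procedure of \citet{wang}, used to train DeepSeek-V3 \citep{dsv3}, controls the loads with one scalar bias per expert.

Because its step-size is constant, ALF-LB need not come to rest. An expert can move between overload and underload indefinitely. The update treats these two states symmetrically, so one might expect them to be equally frequent. This paper shows that they generally are not, and quantifies the difference.

\subsection{DeepSeek's ALF-LB Algorithm}

At iteration $n$, a batch of $T$ tokens arrives with affinity scores $\gamma_{ik}$. Token $i$ goes to the $K$ experts with the largest values of $\gamma_{ik}+p_k^{(n)}$. Let $A_k^{(n)}$ be the resulting load of expert $k$ and let $L=KT/E$ be the target. With a step-size $u>0$ and the convention $\sign(0)=0$, the update is
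\begin{equation}\label{eq:alf}
p_k^{(n+1)}=p_k^{(n)}+u\,\sign\big(L-A_k^{(n)}\big).
\end{equation}
We study the \emph{drift}
\begin{equation}\label{eq:drift}
v:=\lim_{n\to\infty}\frac{p_k^{(n)}}{nu}=(\text{frequency of underload})-(\text{frequency of overload}),
\end{equation}
which is the same for every expert (Lemma~\ref{lem:common}). Re-centering the biases after each update hides their common motion. However, it changes no routing decision, so the difference of frequencies in \eqref{eq:drift} remains.

\subsection{Bias Drift: Background and Related Work}

\citet{han} interpret \eqref{eq:alf} as a primal-dual method for an assignment problem. For fixed scores and sufficiently small $u$, they prove that every load eventually stays within $E-1$ of $L$. For random scores, they prove logarithmic regret for a variant with diminishing steps proportional to the load error. Their Figure~4 shows that this variant keeps the biases centered, whereas under \eqref{eq:alf} the whole histogram of biases moves to the right. They point out that \eqref{eq:alf} need not conserve $\sum_kp_k$.

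Later work views \eqref{eq:alf} as a feedback controller. \citet{jin} also note that the signs need not sum to zero, and \citet{hou} remark that a bias stops drifting only when its error takes both signs equally often. These observations explain why drift is possible. To our knowledge, no earlier result determines its direction, its size, or its possible values.

\subsection{Contributions and Organization of Paper}

Section~\ref{sec:framework} sets up the dynamics. Call a run \emph{hit-free} if, after some iteration, no load equals its target exactly. This is automatic when $E$ does not divide $KT$. It also holds for almost every initialization in the large-batch limit, if the score distribution has connected support.

Our main result, in Section~\ref{sec:det}, is that the overload frequencies of hit-free deterministic runs form exactly the set
\begin{equation}\label{eq:spectrum}
\mathcal R(E,K):=\Big\{\frac ab:\ a,b\in\mathbb N,\ \ b\le E,\ \ \frac1{E-K+1}\le\frac ab\le\frac K{K+1}\Big\}
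\end{equation}
(Theorem~\ref{thm:spectrum}). The upper endpoint does not depend on $E$, although $E-1$ experts can be overloaded at once. The proof has three parts: (i) speed limits for the drift (Theorem~\ref{thm:speed}), (ii) a min--max formula and a bound on the denominator (Theorem~\ref{thm:minmax}), and (iii) a construction for each fraction. Runs with recurring exact hits obey weaker speed limits, and they can violate the stronger ones (Proposition~\ref{prop:hits}).

Section~\ref{sec:stoch} treats random batches. For small steps, the drift is independent of the score distribution and is upward exactly when $K<E/2$ (Theorem~\ref{thm:small}). This is the direction that \citet{han} observed with $K=6$ and $E=64$. For large batches, the deterministic speed limits hold up to exponentially small errors (Proposition~\ref{prop:large}), and with many active experts the min--max formula reduces to a quantile equation (Theorem~\ref{thm:many}).

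We do not determine the sharp speed limits under recurring exact hits, or the crossover between the small-step and large-batch regimes. The score distribution is fixed throughout, so we do not model the training of the router.

\subsubsection{Monotone Dynamics and Chip-Firing: Connections and Related Works}

A hit-free run iterates a monotone map that commutes with adding constants. Growth rates of such maps, and min--max formulas for them, are classical \citep{guna,gg}. So is the use of ordered orbits, which comes from Aubry--Mather theory (see, for example, \citet{bm}). Theorem~\ref{thm:minmax} adapts these ideas. The speed limits, in contrast, rely on the combinatorics of Top-$K$ selection.

The closest discrete model is parallel chip-firing \citep{bg}, whose \emph{activity} is the analogue of our overload frequency. \citet{levine} identified the activity on the complete graph with a rotation number. \citet{wl} proved the conjecture of \citet{jlw} that, on any graph, games with a middle range of chip totals have period two and hence activity $1/2$. A chip moves between the two ends of an edge, whereas many experts can compete for one token. Remark~\ref{rem:three} shows that hit-free drift requires this multi-way competition.

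\section{A Dynamical Framework for Bias Drift}\label{sec:framework}

Fix $1\le K<E$ and put $\lambda:=K/E$. We identify a token with its score vector $\gamma\in[0,1]^E$. Let $\topk(\cdot)$ return the indices of the $K$ largest coordinates, with ties going to the smaller index. For a probability measure $\mu$ on tokens, the \emph{share} of expert $k$ is
\[
\pi_k(p):=\mu\{\gamma:\ k\in\topk(\gamma+p)\}.
\]
The \emph{deterministic dynamics} are
\begin{equation}\label{eq:det}
p_k^{(n+1)}=p_k^{(n)}+u\,\sign\big(\lambda-\pi_k(p^{(n)})\big).
\end{equation}
If $\mu$ is the empirical measure of a batch, this is \eqref{eq:alf} with fixed scores. If $\mu$ is the population law of a token, it is the large-batch model. Expert $k$ is overloaded, \emph{exactly hit}, or underloaded according to whether $\pi_k$ is above, equal to, or below $\lambda$. We will use three immediate facts.
\begin{itemize}
\item \textbf{Invariance.} We have $\sum_k\pi_k(p)=K$ and $\pi(p+t\ones)=\pi(p)$. Adding a constant to all scores of a token does not change its routing.
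\item \textbf{Monotonicity.} If $p'_k-p_k\ge p'_\ell-p_\ell$ for all $\ell$, then $\pi_k(p')\ge\pi_k(p)$.
\item \textbf{Complementation.} Replace $(\gamma,p,K)$ by $(\ones-\gamma,-p,E-K)$ and reverse the order of the labels. This exchanges selected with unselected experts and overload with underload, so it negates $v$.
\end{itemize}
Write $\diam(p):=\max_kp_k-\min_kp_k$ and $D:=\max\{\diam(p^{(0)}),\,1+2u\}$.

\begin{lem}\label{lem:common}\textbf{(Common Drift)}
Under \eqref{eq:alf} or \eqref{eq:det}, we have $\diam(p^{(n)})\le D$ for all $n$. Under \eqref{eq:det}, there are integers $n_0\ge0$, $P\ge1$ and a rational $v$ such that
\[
p^{(n+P)}=p^{(n)}+Puv\,\ones\qquad\text{for all }n\ge n_0.
\]
Under \eqref{eq:alf} with i.i.d.\ batches, the limit \eqref{eq:drift} exists almost surely and does not depend on $k$.
\end{lem}
\begin{proof}
If $p_k-p_\ell>1$, then every token that selects $\ell$ also selects $k$, as in the load dominance lemma of \citet{han}. The next update therefore cannot increase $p_k-p_\ell$. Otherwise, it increases this difference by at most $2u$. This proves the diameter bound.

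Since $p^{(n)}\in p^{(0)}+u\Z^E$, the state $p^{(n)}-p_1^{(n)}\ones$ takes finitely many values. In the deterministic case it is thus eventually periodic. In the random case, the state and the vector of signs form a finite Markov chain, so the time averages of the signs converge almost surely. The diameter bound forces their limits to agree.
\end{proof}

In a hit-free run, every expert is therefore overloaded with the same frequency
\[
\rho:=(1-v)/2.
\]

\section{Drift Analysis for the Deterministic Case}\label{sec:det}

\subsection{Section Assumptions}

Throughout Section~\ref{sec:det}, the biases follow \eqref{eq:det}. The measure $\mu$, the step-size $u$ and the initial biases are arbitrary, except where we construct examples.

\subsection{Speed Limits}

To bound the drift, we inspect each expert at a different iteration, chosen so that the expert is overloaded even though its bias is nearly as low as it gets relative to the trend. Some token must then be counted $K+1$ times, and this token limits the speed.

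\begin{thm}\label{thm:speed}\textbf{(Speed Limits)}
Every run satisfies
\[
-\frac K{K+1}\le v\le\frac{E-K}{E-K+1}.
\]
Every hit-free run satisfies
\begin{equation}\label{eq:limits}
v_-:=-\frac{K-1}{K+1}\ \le\ v\ \le\ \frac{E-K-1}{E-K+1}=:v_+,
\end{equation}
that is, $\frac1{E-K+1}\le\rho\le\frac K{K+1}$.
\end{thm}
\begin{proof}
By complementation, it suffices to prove the lower bounds, so assume $v<0$. Consider only iterations $n\ge n_0$. By periodicity, a hit-free run has no exact hit at any of them. Put
\[
q_k(n):=p_k^{(n)}/u,\qquad h_k(n):=q_k(n)-vn.
\]
Each $h_k$ is periodic, so we may choose $n_k\ge n_0$ such that $h_k(n_k+1)=\min h_k$. Then $q_k(n_k+1)-q_k(n_k)\le v<0$. Hence expert $k$ is overloaded at iteration $n_k$, and
\begin{equation}\label{eq:nearmin}
h_k(n_k)=\min h_k+1+v.
\end{equation}
Summing the $E$ overload inequalities gives
\[
\int\#\big\{k:\ k\in\topk(\gamma+p^{(n_k)})\big\}\,d\mu(\gamma)=\sum_k\pi_k(p^{(n_k)})>K.
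\]
So there are a token $\gamma$ and a set $S$ of $K+1$ experts such that $\gamma$ selects each $k\in S$ at iteration $n_k$. At that iteration, it must omit some $\sigma(k)\in S\setminus\{k\}$. Thus,
\begin{equation}\label{eq:prefer}
\gamma_k+uq_k(n_k)\ \ge\ \gamma_{\sigma(k)}+uq_{\sigma(k)}(n_k),
\end{equation}
with strict inequality if $k>\sigma(k)$.

Let $C\subseteq S$ be a cycle of $\sigma$, and sum \eqref{eq:prefer} over $k\in C$. The scores cancel, and the inequality for the largest element of $C$ is strict. Since $\sigma$ permutes $C$, we obtain
\[
W:=\sum_{k\in C}\Big[q_{\sigma(k)}\big(n_{\sigma(k)}\big)-q_{\sigma(k)}(n_k)\Big]>0.
\]
Each bracket is a displacement of a single bias in units of $u$, so it is an integer. Hence $W\ge1$. In a hit-free run, each step is $\pm1$, so each bracket has the parity of $n_{\sigma(k)}-n_k$. These time differences sum to zero. Hence $W$ is even in that case, and $W\ge2$.

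Because the time differences sum to zero, we may also replace $q$ by $h$ in the definition of $W$. Then \eqref{eq:nearmin} gives
\[
W\le|C|\,(1+v)\le(K+1)(1+v).
\]
Comparing this with $W\ge1$ and with $W\ge2$ yields the two lower bounds.
\end{proof}

\begin{rem}[\textbf{Drift Requires Three-Way Competition}]\label{rem:three}
Every expert in $C$ both gains and loses the token $\gamma$ during a period. If no token is contested in this sense by more than $j\ge2$ experts, the proof gives $|v|\le1-2/j$ for hit-free runs. In particular, $v=0$ when $j=2$.
\end{rem}

\subsection{A Min--Max Formula for the Overload Frequency}

Consider a run with no exact hits at all. Any hit-free run has this form after an initial segment is discarded. Let $z_k^{(n)}$ count the overloads of expert $k$ before iteration $n$. Then $p^{(n)}=p^{(0)}+nu\ones-2uz^{(n)}$, and so $z^{(n)}=F^n(0)$, where $F:\Z^E\to\Z^E$ is given by
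\[
F(z)_k:=z_k+\ind\big\{\pi_k(p^{(0)}-2uz)>\lambda\big\}.
\]
Clearly $F(z+\ones)=F(z)+\ones$. Moreover, $z\le z'$ implies $F(z)\le F(z')$. This is immediate in coordinates with $z_k<z'_k$, and it follows from monotonicity of the shares in coordinates with $z_k=z'_k$. Bounding $z$ between two multiples of $\ones$ shows that $F^n(z)/n\to\rho\ones$ for every $z\in\Z^E$.

For $x\in\R^E$, with floors taken coordinatewise, define
\[
r_k(x):=\int_0^1\ind\big\{\pi_k\big(p^{(0)}-2u\lfloor x+s\ones\rfloor\big)>\lambda\big\}\,ds.
\]
This is the probability that expert $k$ is overloaded when $x$ is rounded with a common random offset.

\begin{lem}\label{lem:round}\textbf{(Rounding Identity)}
For all $x\in\R^E$ and $s\in\R$,
\[
F(\lfloor x+s\ones\rfloor)=\lfloor x+r(x)+s\ones\rfloor.
\]
\end{lem}
\begin{proof}
Fix $k$ and an integer $j$, and let $s$ increase through $[j-x_k,\,j+1-x_k)$. Coordinate $k$ of $\lfloor x+s\ones\rfloor$ stays equal to $j$ while the others can only increase. So the share of expert $k$ is a nondecreasing, right-continuous step function on this interval. As a function on $\R$, the share is $1$-periodic. Hence expert $k$ is overloaded exactly on the final subinterval of length $r_k(x)$, which is where $\lfloor x_k+r_k(x)+s\rfloor=j+1$.
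\end{proof}

\begin{thm}\label{thm:minmax}\textbf{(Min--Max Formula and Quantization)}
For a run with no exact hits, the following hold.
\begin{enumerate}[label=\alph*.]
\item $\displaystyle\rho=\max_{x\in\R^E}\min_kr_k(x)=\min_{x\in\R^E}\max_kr_k(x)$.
\item In lowest terms, $\rho$ has denominator at most $E$.
\item $\big|p_k^{(n)}-p_k^{(0)}-nuv\big|\le2D$ for all $k$ and $n$.
\end{enumerate}
\end{thm}
\begin{proof}
Lemma~\ref{lem:round} and the monotonicity of $F$ give, by induction on $n$,
\[
\big\lfloor x+n\min_kr_k(x)\ones\big\rfloor\le F^n(\lfloor x\rfloor)\le\big\lfloor x+n\max_kr_k(x)\ones\big\rfloor.
\]
Hence $\min_kr_k(x)\le\rho\le\max_kr_k(x)$ for every $x$. We next construct an $x$ that attains both bounds.

Write $\rho=a/b$ in lowest terms. Extend the periodic part of $(z^{(n)})$ to a two-sided orbit $(\bar z^{(n)})_{n\in\Z}$ of $F$. Both $z^{(n)}-n\rho\ones$ and $\bar z^{(n)}-n\rho\ones$ are bounded. For $s\in\Z$, take the coordinatewise maximum
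\[
Q_0(s):=\max\big\{\bar z^{(n)}+j\ones:\ n,j\in\Z,\ an+bj\le s\big\}.
\]
Then $Q_0(s)\le(s/b+B)\ones$ for a constant $B$. Also, $Q_0$ is nondecreasing and $Q_0(s+b)=Q_0(s)+\ones$. Applying $F$ to each term of the maximum shows that $F(Q_0(s-a))\ge Q_0(s)$.

Define $Q_{N+1}(s):=F(Q_N(s-a))$. These integer vectors are nondecreasing in $N$. They are bounded above for each $s$, because
\[
Q_N(s)=F^N\big(Q_0(s-Na)\big)\le z^{(N)}+\lceil s/b-N\rho+B\rceil\ones.
\]
So they stabilize at a nondecreasing function $Q:\Z\to\Z^E$ with
\[
Q(s+b)=Q(s)+\ones,\qquad F(Q(s))=Q(s+a).
\]
The first identity implies that $Q_k(s)=\lfloor(y_k+s)/b\rfloor$ for some integers $y_k$. For $x=y/b$, the second identity becomes $F(\lfloor x+s\ones\rfloor)=\lfloor x+(s+\rho)\ones\rfloor$ for all real $s$. By Lemma~\ref{lem:round}, $r(x)=\rho\ones$. This proves Item (a).

Suppose that $Q(s)=Q(s+1)$ for some $s$. Applying $F$ repeatedly gives $Q(s+ja)=Q(s+ja+1)$ for all $j\ge0$. Since $a$ and $b$ are coprime, $Q$ would be constant, which is false. So the $b$ increments from $Q(0)$ to $Q(b)$ are nonzero, nonnegative integer vectors with sum $\ones$. Thus $b\le E$, which is Item (b).

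Finally, if $j=\min_kz_k^{(n)}$, then $F^{Nn}(0)\ge Nj\ones$ for all $N$, and so $j\le n\rho$. Likewise $\max_kz_k^{(n)}\ge n\rho$. Hence $nuv$ lies between the smallest and largest coordinates of $p^{(n)}-p^{(0)}$. These differ by at most $2D$, which proves Item (c).
\end{proof}

\subsection{The Exact Set of Overload Frequencies}

We now show that there are no further restrictions, even with zero initial biases and an integer target load.

\begin{thm}\label{thm:spectrum}\textbf{(Attainable Frequencies)}
Every hit-free run has $\rho\in\mathcal R(E,K)$. Conversely, let $\rho\in\mathcal R(E,K)$ and $0<u<1/(8E)$. Then there is a fixed batch of softmax score vectors, with $L$ an integer, whose run from $p^{(0)}=0$ has no exact hits and has overload frequency $\rho$.
\end{thm}
\begin{proof}
The first claim combines Theorems~\ref{thm:speed} and~\ref{thm:minmax}b. For the converse, we use scores in $[-4u,4u]$. Translating each token so that its scores sum to one then makes them positive, and hence a softmax output. By complementation, we may assume that $\rho=a/b\le1/2$. Then $m:=\lceil b/a\rceil$ satisfies $2\le m\le E-K+1$.

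\emph{The intended run.} As $b\le E$, we can choose $y_1,\dots,y_E$ whose set of values is $\{0,\dots,b-1\}$. Let $\phi_k(n):=(y_k+an)\bmod b$ be the \emph{phase} of expert $k$. We aim for
\begin{equation}\label{eq:intended}
p_k^{(n)}=nu-2u\Big\lfloor\frac{y_k+an}b\Big\rfloor.
\end{equation}
This sequence starts at zero and has diameter at most $2u$. It is a run with frequency $a/b$ provided that, at these biases, expert $k$ is overloaded when $\phi_k(n)\ge b-a$ and underloaded otherwise.

\emph{Contested tokens.} For each expert $k$, choose \emph{contenders} $k_1=k,k_2,\dots,k_m$ with
\[
y_{k_j}\equiv y_k+(j-1)a\pmod b.
\]
These residues are distinct because $(m-1)a<b$. Create a token that gives each contender $\ell$ the score $2uy_\ell/b$. It gives the score $4u$ to $K-1$ of the other $E-m\ge K-1$ experts, and $-4u$ to the rest.

Along \eqref{eq:intended}, the biased score of a contender $\ell$ equals $2u\phi_\ell(n)/b$ plus a term common to all contenders. So the token selects its $K-1$ favorites and the contender of largest phase. The cyclic gap from each contender's phase to the next is $a$, except for one gap of size $b-(m-1)a\le a$. Since $b\ge2a$, at least two gaps equal $a$. A contender with gap $g$ wins exactly when its phase is at least $b-g$.

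Among these $E$ tokens, let $w_k(n)$ count those that $k$ wins as a contender, and let $d_k$ count those in which $k$ is a contender with gap $a$. Then $d_k\ge1$ and $R:=\sum_kd_k\ge2E$. Moreover,
\begin{equation}\label{eq:wins}
w_k(n)=0\ \text{ if }\phi_k(n)<b-a,\qquad w_k(n)\ge d_k\ \text{ otherwise}.
\end{equation}
Take $R$ copies of each token. If $k$ is a favorite of $f_k$ of the original $E$ tokens, then its excess load $A_k^{(n)}-L$ is $R(f_k+w_k(n)-K)$.

\emph{Fixed tokens.} A token with score $4u$ on a $K$-subset and $-4u$ elsewhere always selects that subset. Adding one such token for every $K$-subset keeps $L$ an integer and changes no excess. If, in this family, one subset containing $\ell$ but not $k$ has $\ell$ replaced by $k$, then one unit of excess moves from $\ell$ to $k$. Repeating this operation adds any desired zero-sum integer vector to the excesses.

We add the vector with coordinates $R(K-f_k)-Ed_k$. It sums to zero because $\sum_kf_k=(K-1)E$. The result is
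\[
A_k^{(n)}-L=R\,w_k(n)-E\,d_k.
\]
By \eqref{eq:wins}, this is negative when $\phi_k(n)<b-a$, and it is at least $(R-E)d_k>0$ otherwise.
\end{proof}

For example, Top-1 routing over five experts allows exactly the frequencies $\frac15,\frac14,\frac13,\frac25,\frac12$. In general, the biases of a hit-free run either stay bounded or move by at least $u/E$ per iteration on average.

\subsection{The Effect of Exact Hits}

An exact hit freezes a bias for one iteration, which breaks the parity argument in Theorem~\ref{thm:speed}. The conclusion \eqref{eq:limits} can then fail.

\begin{prop}\label{prop:hits}\textbf{(Downward Drift Under Top-1 Routing)}
Let $K=1$, $E=5$ and $u<1/40$. There is a fixed batch of $30$ tokens whose run from $p^{(0)}=0$ has $v=-1/5$.
\end{prop}
\begin{proof}
Put $q_j:=p_j/u+\ind\{j=4\}$. Define a token of type $[k,\ell]$ by giving the score $u/2$ to $k$, the score $0$ to $\ell$ and the score $-4u$ to the other experts, and then adding $u$ to the score of expert $4$. While $\diam(q)\le2$, it goes to $k$ if $q_k\ge q_\ell$ and to $\ell$ otherwise. The batch consists of
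\begin{itemize}
\item five tokens of each type $[1,2]$, $[2,3]$, $[4,3]$, $[5,4]$;
\item one token of each type $[2,1]$, $[2,4]$, $[4,2]$, $[4,5]$;
\item two fixed tokens for each of the experts $1$, $3$, $5$.
\end{itemize}
Scores are translated as before, and $L=6$. The run begins as follows.
\begin{center}
\begin{tabular}{ccc}
\toprule
$n$ & $q$ & Loads\\
\midrule
0 & $(0,0,0,1,0)$ & $(7,\mathbf 6,2,13,2)$\\
1 & $(-1,0,1,0,1)$ & $(2,7,12,1,8)$\\
2 & $(0,-1,0,1,0)$ & $(8,0,7,13,2)$\\
3 & $(-1,0,-1,0,1)$ & $(2,12,2,\mathbf 6,8)$\\
4 & $(0,-1,0,0,0)$ & $(8,0,7,8,7)$\\
5 & $(-1,0,-1,-1,-1)$ & \\
\bottomrule
\end{tabular}
\end{center}
In the coordinates $q$, the batch is symmetric under the relabeling $j\mapsto6-j$. The state at $n=5$ is the relabeled initial state minus $\ones$. Hence $p^{(10)}=-2u\ones$ and $v=-1/5$.
\end{proof}

\section{Stochastic Analysis via Small Steps and Large Batches}\label{sec:stoch}

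\subsection{Distributional Assumptions}

We now run \eqref{eq:alf} on a fresh batch at each iteration. All tokens are independent copies of a random vector $\Gamma$ with law $\mu$, and $L=\lambda T$ is an integer. Given the past, $A_k^{(n)}$ therefore has law $\Bin(T,\pi_k(p^{(n)}))$. The coordinates of $\Gamma$ may be dependent, except in Section~\ref{sec:many}.

\subsection{A Distribution-Free Drift for Small Steps}

Let $e_k$ be the $k$-th unit vector. In this subsection, assume that there is a constant $M$ with
\begin{equation}\label{eq:lip}
\pi_k(p+te_k)-\pi_k(p)\le Mt\qquad\text{for all }k,\ p\text{ and }t\ge0.
\end{equation}
This holds in the model of \citet{han}, where the scores are independent with densities bounded by $M$. The expected sign of the update for an expert with share $x$ is
\[
\psi(x):=\Pr\big(\Bin(T,x)<L\big)-\Pr\big(\Bin(T,x)>L\big).
\]
Its derivative is $\psi'(x)=-T\Pr(\Bin(T-1,x)\in\{L-1,L\})$. So $\psi$ is strictly decreasing and $T$-Lipschitz on $[0,1]$.

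We use two classical facts about $X\sim\Bin(T,\lambda)$ with integer mean $L$. Simmons' inequality states that $\Pr(X<L)>\Pr(X>L)$ if $0<\lambda<1/2$ \citep{simmons,pr}. The lattice Edgeworth expansion \citep[Section XVI.4]{feller}, evaluated at the mean, states that for fixed $\lambda$,
\[
\Pr(X<L)+\tfrac12\Pr(X=L)=\frac12+\frac{1-2\lambda}{6\sqrt{2\pi T\lambda(1-\lambda)}}+o(T^{-1/2}).
\]

\begin{thm}\label{thm:small}\textbf{(Distribution-Free Drift)}
Under \eqref{eq:lip}, almost surely,
\begin{equation}\label{eq:meansq}
\limsup_{N\to\infty}\frac1{NE}\sum_{n<N}\sum_k\big(\psi(\pi_k(p^{(n)}))-\psi(\lambda)\big)^2\le2TMu
\end{equation}
and $|v-\psi(\lambda)|\le\sqrt{2TMu}$. The constant $\psi(\lambda)$ has the sign of $E-2K$. As $T\to\infty$ with $\lambda$ fixed,
\[
\psi(\lambda)=\frac{1-2\lambda}{3\sqrt{2\pi T\lambda(1-\lambda)}}+o(T^{-1/2}).
\]
\end{thm}
\begin{proof}
We use the expected dual objective of \citet{han}, normalized per token:
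\[
f(p):=\E\Big[\max_{|S|=K}\sum_{k\in S}(\Gamma_k+p_k)\Big]-\lambda\sum_kp_k.
\]
It is convex with subgradient $\pi(p)-\lambda\ones$. It is also invariant under adding multiples of $\ones$, so it is bounded along the run by Lemma~\ref{lem:common}.

Write $p=p^{(n)}$ and $p'=p^{(n+1)}$. Monotonicity gives $\pi_k(p-2ue_k)\le\pi_k(p')\le\pi_k(p+2ue_k)$, and so $|\pi_k(p')-\pi_k(p)|\le2Mu$. Therefore,
\[
f(p')-f(p)\le\langle\pi(p')-\lambda\ones,\,p'-p\rangle\le\langle\pi(p)-\lambda\ones,\,p'-p\rangle+2EMu^2.
\]
The conditional mean of $p'_k-p_k$ is $u\psi(\pi_k(p))$. Since $\sum_k(\pi_k(p)-\lambda)=0$, we may subtract $u\psi(\lambda)$ from each of these means. This gives
\begin{align*}
\E[f(p')-f(p)\mid p]
&\le u\sum_k(\pi_k(p)-\lambda)\big(\psi(\pi_k(p))-\psi(\lambda)\big)+2EMu^2\\
&\le-\frac uT\sum_k\big(\psi(\pi_k(p))-\psi(\lambda)\big)^2+2EMu^2.
\end{align*}
Average over $n<N$. The increments of $f$ telescope, so the average of the left-hand side tends to zero almost surely, by the strong law for bounded martingale differences. This proves \eqref{eq:meansq}.

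The same strong law gives $v=\lim_N(NE)^{-1}\sum_{n<N}\sum_k\psi(\pi_k(p^{(n)}))$. The bound on $v$ now follows from the Cauchy--Schwarz inequality. The sign of $\psi(\lambda)$ follows from Simmons' inequality and the symmetry $X\mapsto T-X$, and its asymptotics follow from the Edgeworth expansion.
\end{proof}

Since $\psi$ is continuous and strictly decreasing, \eqref{eq:meansq} also shows that the long-run mean loads tend to $L$ as $u\to0$, at \emph{every} batch size. An isolated sign controller would seek the zero of $\psi$, which differs from $\lambda$ unless $K=E/2$. In ALF-LB, all experts share this error, and the common drift absorbs it.

\subsection{Speed Limits for Large Batches}

Next, we fix $u$ and let the batch grow. Define
\[
\eta:=\min\big\{|\pi_k(p)-\lambda|:\ 1\le k\le E,\ p\in p^{(0)}+u\Z^E,\ \diam(p)\le D\big\}.
\]
The minimum is over finitely many values, and it does not depend on $T$.

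\begin{prop}\label{prop:large}\textbf{(Transfer to Random Batches)}
If $\mu$ has connected support, then $\eta>0$ for Lebesgue-almost every $p^{(0)}$. Whenever $\eta>0$, the following hold with $\delta:=2Ee^{-2T\eta^2}$.
\begin{enumerate}[label=\alph*.]
\item The run of \eqref{eq:det} has no exact hits, and the random run coincides with it for $N$ iterations with probability at least $1-N\delta$.
\item Almost surely, the drift of the random run lies within $(1+2D/u)\delta$ of the interval $[v_-,v_+]$.
\end{enumerate}
\end{prop}
\begin{proof}
Fix $k$ and the biases $p_\ell$ for $\ell\ne k$. Let $Y$ be the $K$-th largest of the numbers $\Gamma_\ell+p_\ell-\Gamma_k$, $\ell\ne k$. Then $\Pr(Y<p_k)\le\pi_k(p)\le\Pr(Y\le p_k)$. The support of $Y$ is an interval, being a continuous image of the compact connected support of $\mu$. Since $0<\lambda<1$, at most one value of $p_k$ gives $\pi_k(p)=\lambda$. By Fubini's theorem, the set of biases with an exact hit is null. So is the union of its translates by $u\Z^E$, which proves the first claim.

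Call an iteration \emph{faulty} if some sign in \eqref{eq:alf} differs from the sign that \eqref{eq:det} prescribes at the same biases. By Hoeffding's inequality, this has conditional probability at most $\delta$. Item (a) follows. Also, almost surely, the upper frequency of faulty iterations is at most $\delta$.

Between faults, the biases follow a deterministic run that has no exact hits and has diameter at most $D$. By Theorems~\ref{thm:speed} and~\ref{thm:minmax}c, a fault-free stretch of length $j$ moves each bias by an amount in $[juv_--2D,\ juv_++2D]$. A faulty iteration moves it by at most $u$. Summing these displacements and using $v_-\le0\le v_+$ gives Item (b).
\end{proof}

\subsection{A Quantile Formula for Many Active Experts}\label{sec:many}

Finally, we evaluate the drift of the large-batch model \eqref{eq:det}. Assume that the scores $\Gamma_k$ are independent, and that each has a density $\varphi_k$ whose support is an interval. Define $t_k$ by $\Pr(\Gamma_k>t_k)=\lambda$ and put $\xi_k:=\Gamma_k-t_k$. Assume that, for some $\alpha>0$,
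\begin{equation}\label{eq:density}
\varphi_k\ge\alpha\lambda\quad\text{on }[t_k-3u,\ t_k+3u]\quad\text{for every }k.
\end{equation}
With $U$ an independent uniform variable on $[-1,1]$, let
\[
G(t):=\sum_k\Pr(\xi_k+uU>t).
\]
Then $G(-u)>K>G(u)$, and $G$ decreases at rate at least $\alpha K$ on $[-2u,2u]$. So there is a unique $c\in(-u,u)$ with $G(c)=K$. Without the noise $uU$, the solution would be $0$. Thus, $c$ is the displacement of the routing threshold caused by that noise.

\begin{thm}\label{thm:many}\textbf{(Quantile Formula)}
Under these assumptions, draw the initial biases independently and uniformly from $[-u,u]$. With probability at least $1-2E^{-3}$, the drift of \eqref{eq:det} satisfies
\[
|uv-c|\le\frac{24}\alpha\sqrt{\frac{\ln E}K}.
\]
\end{thm}
\begin{proof}
Set $\Delta:=4\sqrt{K\ln E}$ and $\epsilon:=3\Delta/(\alpha K)$, so that the claim reads $|uv-c|\le2\epsilon$. It is trivial if $\epsilon\ge u$, so assume $\epsilon<u$. Integrating \eqref{eq:density} over $[t_k,t_k+3u]$ gives $3\alpha u\le1$, and hence $1\le\Delta\le K/9$.

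For a sum $X$ of independent $[0,1]$-valued variables and a level $y>0$, the Chernoff bounds give
\[
\Pr(X\ge y)\le e^{-\Delta^2/(2y)}\ \text{ if }\E X\le y-\Delta,\qquad
\Pr(X\le y)\le e^{-\Delta^2/(2(y+\Delta))}\ \text{ if }\E X\ge y+\Delta.
\]
We use only levels $y\le K+\Delta$, for which both bounds are at most $E^{-4}$.

\emph{The test point.} By Proposition~\ref{prop:large}, the run almost surely has no exact hits. We apply Theorem~\ref{thm:minmax}a with $x_k:=(p_k^{(0)}+t_k)/(2u)$. Write $\{\cdot\}$ for the fractional part and put $\beta_k(s):=2u\{x_k+s\}-u$. At the biases $p^{(0)}-2u\lfloor x+s\ones\rfloor$, the biased scores equal $\xi_k+\beta_k(s)$ up to a common constant. For each fixed $s$, the $\beta_k(s)$ are independent and uniform on $[-u,u)$. Let
\[
G_s(t):=\sum_k\Pr\big(\xi_k+\beta_k(s)>t\ \big|\ p^{(0)}\big).
\]
Its mean is $G(t)$, and we have $G(c+\epsilon)\le K-3\Delta$ and $G(c-\epsilon)\ge K+3\Delta$.

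\emph{Concentration over the initialization.} Divide $[0,1)$ into $E$ intervals of length $1/E$. The $k$-th summand of $G_s(t)$ is a nondecreasing $[0,1]$-valued function of $\{x_k+s\}$. Replacing it by its supremum or infimum over $s$ in one interval therefore changes its mean by at most $1/E$. The modified summands remain independent, and their total mean changes by at most $1\le\Delta$. The Chernoff bounds and a union bound show that, with probability at least $1-2E^{-3}$,
\begin{equation}\label{eq:good}
G_s(c+\epsilon)\le K-\Delta\quad\text{and}\quad G_s(c-\epsilon)\ge K+\Delta\qquad\text{for all }s\in[0,1).
\end{equation}

\emph{Concentration over the token.} Fix an initialization satisfying \eqref{eq:good}, and fix $s$. Except with probability $E^{-4}$, fewer than $K$ of the values $\xi_\ell+\beta_\ell(s)$ exceed $c+\epsilon$, so every expert above this level is selected. If $\beta_k(s)\ge c+2\epsilon$, it follows that
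\[
\pi_k\ge\Pr(\xi_k>-\epsilon)-E^{-4}\ge\lambda+3\Delta/E-E^{-4}>\lambda.
\]
Similarly, except with probability $E^{-4}$, more than $K$ values exceed $c-\epsilon$, so only experts above this level are selected. If $\beta_k(s)\le c-2\epsilon$, it follows that
\[
\pi_k\le\Pr(\xi_k>\epsilon)+E^{-4}\le\lambda-3\Delta/E+E^{-4}<\lambda.
\]
As $s$ runs through $[0,1)$, the value $\beta_k(s)$ sweeps $[-u,u)$ uniformly. Hence $|2u\,r_k(x)-(u-c)|\le2\epsilon$ for every $k$. By Theorem~\ref{thm:minmax}a, the same bound holds with $\rho$ in place of $r_k(x)$. Since $uv=u-2u\rho$, the result follows.
\end{proof}

\begin{rem}[\textbf{Direction of the Large-Batch Drift}]
Let $\bar\varphi(t):=E^{-1}\sum_k\varphi_k(t_k+t)$. If $\bar\varphi$ is strictly decreasing on $[-u,u]$, as in the upper tail of a bell-shaped distribution, then its tail function is strictly convex there. Jensen's inequality gives $G(0)>K$, and so $c>0$. If $\bar\varphi$ is strictly increasing there, then $c<0$. For a fixed continuously differentiable $\bar\varphi$, Taylor expansion of $G(c)=K$ gives
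\[
c=-\frac{u^2}6\,\frac{\bar\varphi'(0)}{\bar\varphi(0)}+o(u^2)\qquad\text{as }u\to0.
\]
Thus, the skewness of the token counts sets the direction in Theorem~\ref{thm:small}, while the slope of the score density sets it in Theorem~\ref{thm:many}. For a sparse router whose threshold lies in a decreasing tail, both point upward.
\end{rem}

\end{document}
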